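# What Trust Region Calibration Does: Sharp Time Scales for Region Optimized Physics-Informed Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Physics-informed neural networks (PINNs) are usually trained on finitely many points. RoPINN instead moves each point at random within a region, whose size is a small hyperparameter $r$ divided by the standard deviation of recent gradients. This *trust region calibration* was introduced to control sampling noise, and the existing convergence and generalization bounds leave it out. We ask how long the complete feedback loop takes to enforce the hidden high-order constraints of a PDE. For gradient descent on nonlinear models with a nondegenerate tangent kernel and small initial residual, the constraints of order $k$ take $\Theta(r^{-2k})$ iterations without calibration. With calibration and a long enough gradient buffer, they take $\Theta(r^{-2k/(k+1)})$. Calibration therefore brings every order below the cost of the first uncalibrated one. The limiting scale $r^{-2}$ marks the switch to global sampling: for convex losses with an exact solution, all but $O(r^{-2})$ iterations sample the whole domain, and the loss on the whole domain tends to zero even from a single collocation point.

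## 1 Introduction

A PINN approximates the solution of a PDE by minimizing the residual at selected points [1]. The exact solution also annihilates every derivative of the residual at these points, but the usual loss does not see these *hidden constraints*. They can be added explicitly, at the price of further differentiation [2].

Wu et al. [3] proposed a cheaper route. Their algorithm, RoPINN, evaluates the residual at a random point of a small cube attached to each collocation point. By Taylor expansion, this exposes derivatives of the residual to the optimizer. However, in a cube of side $r$ the constraints of order $k$ have weight about $r^{2k}$. At the default value $r=10^{-4}$, even the first order has weight about $10^{-8}$.

RoPINN has a second component, which divides $r$ by the standard deviation of the last few gradients. The gradients then determine the region, and the region determines the next gradient. This suggests a question that, to our knowledge, has not been studied:

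*How many iterations does this feedback loop need to enforce the hidden constraints of order $k$?*

The table summarizes the answer as $r\to0$.

| Order of constraints | 1 | 2 | 3 | $k$ |
|---|---|---|---|---|
| Point optimization | never | never | never | never |
| Fixed regions | $r^{-2}$ | $r^{-4}$ | $r^{-6}$ | $r^{-2k}$ |
| Calibrated regions | $r^{-1}$ | $r^{-4/3}$ | $r^{-3/2}$ | $r^{-2k/(k+1)}$ |

This paper makes three contributions.

- We prove matching upper and lower bounds for the entries of the table. They allow nonlinear networks, nonlinear PDEs and a constant step size.
- We identify the region size that calibration selects while order $k$ is being learned, namely $r^{1/(k+1)}$. For $k\ge2$, this size is unstable if the parameters are frozen. Training stabilizes it.
- For convex losses, we bound the loss on the whole domain independently of the number and position of the collocation points.

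## 2 Preliminaries

Let $u_\theta$, $\theta\in\mathbb R^p$, be the model and $x_1,\dots,x_N$ the collocation points. For the equation $\mathcal F(u)=0$, write
$$R_i(\theta,z)=\mathcal F(u_\theta)(x_i+z),\qquad z\in[0,1]^{d_i}.$$
Initial and boundary residuals have the same form, with $z$ a local coordinate, and data points have $d_i=0$. Loss weights are absorbed into $R_i$. The symbols $\nabla$ and $D$ denote derivatives in $\theta$, and $|\cdot|$ is the Euclidean norm.

Given region sizes $\rho_t$ and independent uniform samples $\xi_{t,i}\in[0,1]^{d_i}$, the iteration is
$$\ell_t(\theta)=\tfrac12\sum_{i}R_i(\theta,\rho_t\xi_{t,i})^2,\qquad g_t=\nabla\ell_t(\theta_t),\qquad\theta_{t+1}=\theta_t-\eta g_t.\tag{1}$$
Point optimization has $\rho_t=0$, and fixed regions have $\rho_t=r$. The calibrated rule [3, Algorithm 1] uses a buffer $W_t=\{t-m,\dots,t-1\}$ of length $m\ge2$, called $T_0$ there:
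$$\rho_t=\min\Big\{1,\frac r{\sigma_t}\Big\},\qquad\sigma_t^2=\frac1m\sum_{s\in W_t}|g_s-\bar g_t|^2.\tag{2}$$
Here $\bar g_t$ is the mean over $W_t$, and the cap $1$ represents the size of the domain. For $t<m$, $\sigma_t$ is a fixed positive constant. For $t\ge m$ and $s,s'\in W_t$,
$$\sigma_t^2\le\frac1m\sum_{u\in W_t}|g_u|^2,\qquad|g_s-g_{s'}|\le\sqrt{2m}\,\sigma_t.\tag{3}$$

**Theory of region optimization.** The generalization and convergence bounds of [3, Theorems 3.5, 3.8 and 3.12] assume a fixed region. Theorem 3.11 there shows that the buffer approximates the gradient deviation at one parameter value when the step size vanishes. These results do not describe the sequence $\rho_t$ or the time needed to satisfy a hidden constraint.

**Noise injection.** Small input noise acts as a derivative penalty [4]. Its slow effect near a manifold of minimizers has been studied through singular limits [5, 6]. The closest result is that of Shalova, Schlichting and Peletier [6]. For prescribed noise of size $r$ and vanishing step size, they obtain a constrained gradient flow on the time scale $1/(\eta r^2)$. This corresponds to fixed regions with $k=1$. We treat every order, and a noise level chosen by the algorithm itself.

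## 3 Main Results

We first treat fixed regions and then add calibration. Complete proofs are in Appendices A and B.

### 3.1 Fixed Regions

**Definition 3.1.** Let $J_{i,\alpha}(\theta)=\partial_z^\alpha R_i(\theta,0)/\alpha!$. The vector $J_j$ collects the coefficients with $|\alpha|=j$, and $J_{\le j}=(J_0,\dots,J_j)$. Fix $k\ge1$ and put $J=J_{\le k}$. The *time to enforce the constraints up to order $k$* is
$$\tau=\min\{t:|J(\theta_t)|\le\varepsilon\}.$$

Let $G_j=DJ_{\le j}DJ_{\le j}^{\mathsf T}$ and $b=|J(\theta_0)|$. Define
$$Z=J_k-DJ_k\,DJ_{\le k-1}^{\mathsf T}G_{k-1}^{-1}J_{\le k-1}.$$
To first order, $Z$ is what remains of $J_k$ after a Gauss–Newton step on the lower orders.

**Assumption 3.2.** The $R_i$ are smooth, and for some $K\ge1$:

(a) For $|\theta-\theta_0|\le1$, their derivatives in $(\theta,z)$ of orders $1,\dots,2k+5$ have operator norm at most $K$.

(b) For $|\theta-\theta_0|\le1$, $G_k\succeq K^{-1}I$.

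(c) $J_0(\theta_0)\ne0$ and $|Z(\theta_0)|\ge b/K$.

Part (b) is tangent kernel positivity for residuals and their derivatives. Part (c) says that the initial point loss is nonzero and that fitting the lower orders does not fit order $k$ by accident.

Fix $k,K,m,N,(d_i)$ and a sufficiently small step size $\eta>0$. The positive constants $b_0,c_1,c,C$ depend only on these, and in particular not on $p$. Theorems 3.3 and 3.4 and Corollary 3.5 use Assumption 3.2 together with
$$b\le b_0,\qquad0<\varepsilon\le c_1b.$$
"With high probability" means with probability tending to one as $r\to0$, everything else being fixed. Appendix A.4 verifies the hypotheses for tanh networks and removes the condition $b\le b_0$ when the residuals are affine in $\theta$.

**Theorem 3.3 (Fixed regions).** *Under point optimization, $\tau=\infty$. With fixed regions, with high probability,*
$$c\,r^{-2k}\le\tau\le C\,r^{-2k}\log(b/\varepsilon).$$

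The proof shows that progress at order $k$ is measured by $\sum_t\rho_t^{2k}$, however the sizes are chosen, as long as they stay small.

### 3.2 Calibrated Regions

**Theorem 3.4 (Calibrated regions).** *Use rule (2) with $m\ge2k^3+2k+2$. With high probability,*
$$c\,(b/r)^{2k/(k+1)}\le\tau\le C\,(b/r)^{2k/(k+1)},$$
*and $\rho_t\le1/\log(1/r)$ for all $t<\tau$. If the cap in (2) is lowered to $1/\log(1/r)$, the upper bound holds for every $m\ge2$.*

*Proof outline.* Since $\rho_t\sigma_t=r$, the region and the recent gradients cannot both be very small. A large value of either one dissipates energy, which gives the upper bound. For the lower bound, we show that an unusually large region requires many near coincidences between successive random gradients. Appendices B.1 and B.2 give the complete proof.

The acceleration thus occurs while the regions are still small. The factor $\log(b/\varepsilon)$ also disappears, because the regions grow as the residual shrinks. For $k=1$ the buffer condition is $m\ge6$, which includes the value $10$ used in [3]. Ignoring constants, at $r=10^{-4}$ the first-order time scale falls from $10^8$ to $10^4$.

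**Balance points.** Wu et al. observe that different values of $r$ lead to similar region sizes, which they interpret as a balance point. In our setting each order has its own balance point, and it depends on $r$ through a root.

**Corollary 3.5 (Selected region size).** *Use rule (2) with $m\ge2k^3+2k+2$, and fix $\lambda\ge1$. With high probability, all but a fraction $C\lambda^{-2}\log(b/\varepsilon)$ of the iterations $t<\tau$ satisfy*
$$\lambda^{-1}(r/b)^{1/(k+1)}\le\rho_t\le\lambda\,(r/b)^{1/(k+1)}.$$

One can guess this size by freezing $\theta$, setting $\sigma\approx b\rho^k$ and solving $\rho\sigma=r$. The next example shows that the frozen dynamics cannot justify the guess.

**Example 3.6 (Calibration is unstable at frozen parameters).** *Let $k\ge2$, $m\ge2$ and $\eta=0$. Suppose that Assumption 3.2(a,b) holds, $J_{\le k-1}(\theta_0)=0$ and $J_k(\theta_0)\ne0$. There is $\rho_\circ>0$, independent of $r$, such that from any initial buffer the region size exceeds $\rho_\circ$ after $O(\log\log(1/r))$ iterations in expectation.*

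At frozen parameters, one large region makes the next $m$ regions tiny. Their gradients are nearly equal, so the following region is larger still. With $\eta>0$, a large gradient leaves a residual at the collocation points. This residual decays gradually and keeps $\sigma_t$ from collapsing.

**From regions to the whole domain.** The exponents $2k/(k+1)$ increase to $2$. For convex losses we can describe what happens at that scale, with no regularity in $x$.

**Theorem 3.7 (Transition to global sampling).** *Let $\Omega$ be the unit torus, and in (1) take $\ell_t(\theta)=\frac1N\sum_i\mathcal L(\theta,x_i+\rho_t\xi_{t,i})$. Suppose that $\mathcal L\ge0$ is measurable in $x$, convex and $\beta$-smooth in $\theta$, and that $\mathcal L(\theta^*,x)\le\ell^*$ for all $x$. Use rule (2) with any points, any $m\ge2$ and $\eta\le1/(2\beta)$. Put $\Delta=|\theta_0-\theta^*|$.*

*(1) Among the first $T$ iterations, at most $m+2\beta r^{-2}(\Delta^2/\eta+2T\ell^*)$ have $\rho_t<1$.*

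*(2) If $\ell^*\le r^2/(16\beta)$ and $T\ge4m+8\beta\Delta^2/(\eta r^2)$, the average $\bar\theta$ of the iterates with $t<T$ and $\rho_t=1$ satisfies*
$$\mathbb E\int_\Omega\mathcal L(\bar\theta,x)\,dx\le\frac{2\Delta^2}{\eta T}+4\ell^*.$$

*(3) For $\ell^*=0$, the exponent $2$ in (1) cannot be lowered, even with a constant depending on the problem and on $m$.*

Fixed regions that leave a set $E$ of positive measure uncovered admit no such guarantee, as $\mathcal L(\theta,x)=\theta^2\mathbf 1_E(x)$ shows.

## 4 Conclusion

Trust region calibration changes the polynomial time scale on which region optimization works. It selects regions of size $r^{1/(k+1)}$ while order $k$ is being learned, and completes that order in $\Theta(r^{-2k/(k+1)})$ iterations. For convex problems with an exact solution, it eventually turns RoPINN into training with fresh uniform samples.

## A Energy Analysis in Section 3.1

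Let $\mathcal H_t$ be the $\sigma$-field generated by the samples drawn before iteration $t$. In this appendix, $\rho_t$ may be any $\mathcal H_t$-measurable size. Constants are independent of $\eta$ until it is fixed in the proof of Lemma A.2.

### A.1 Construction of Auxiliary Functions

Errors at order zero can be much larger than the signal at order $k$. We therefore need functions whose gradients are tangent to the manifolds $\{J_{\le j}=0\}$. Write $\mathsf D_jF=DJ_{\le j}\nabla F$.

**Lemma A.1.** *On the unit ball around $\theta_0$ there are scalar functions $U,V$ and a vector function $Y$, with first and second derivatives bounded by $C$, such that*
$$\begin{aligned}
U&=|\theta-\theta_0|^2+O(|J|),&\mathsf D_jU&=O(|J_{\le j}|)&&(j\le k),\\
Y&=Z+O(|J|^2),&\mathsf D_jY&=O(|J_{\le j}|)&&(j<k),\\
V&=\tfrac12J^{\mathsf T}G_k^{-1}J+O(|J|^3),&\mathsf D_jV&=J_{\le j}+O(|J||J_{\le j}|)&&(j\le k).
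\end{aligned}$$

*Proof.* Let $\mathcal I_j$ be the ideal of smooth functions generated by the entries of $J_{\le j}$, and let $\mathcal I=\mathcal I_k$. For a vector function $E$, put $Q_j[E]=J_{\le j}^{\mathsf T}G_j^{-1}E$. The product rule gives
$$\mathsf D_jQ_j[E]=E+\sum_\nu(J_{\le j})_\nu\,\mathsf D_j(G_j^{-1}E)_\nu.\tag{4}$$

For $U$, start from $F=|\theta-\theta_0|^2$. For $j=k,k-1,\dots,0$ in turn, replace $F$ by $F-Q_j[\mathsf D_jF]$. By (4), step $j$ achieves $\mathsf D_jF\in\mathcal I_j$. It also preserves the property $\mathsf D_lF\in\mathcal I_l$ already obtained for $l>j$. Indeed, $\mathsf D_jF$ is a subvector of $\mathsf D_lF$, so the correction lies in $\mathcal I_l^2$ and its derivatives lie in $\mathcal I_l$.

For $Y$, apply the same procedure to each entry of $J_k$, beginning at $j=k-1$. The first step produces $Z$, and the later corrections lie in $\mathcal I^2$.

For $V$, start from $F=\frac12J^{\mathsf T}G_k^{-1}J$. The errors $E_j=\mathsf D_jF-J_{\le j}$ lie in $\mathcal I^2$. For $j=k,\dots,0$, subtract $Q_j[E_j]\in\mathcal I^3$ and recompute the errors, which remain in $\mathcal I^2$. By (4), step $j$ achieves $E_j\in\mathcal I_j\mathcal I$. For $l>j$ the correction lies in $\mathcal I_l^2\mathcal I$, so the property $E_l\in\mathcal I_l\mathcal I$ is preserved.

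All functions and coefficients arise from a bounded number of sums, products, inversions of $G_j$ and inner products of gradients. Assumption 3.2 therefore bounds them independently of $p$. ∎

### A.2 Estimates for One Iteration

Put $\bar\rho=1/\log(1/r)$. Let $\zeta$ be the first time at which one of the following occurs:
$$|J(\theta_t)|\le\varepsilon,\qquad\rho_t>\bar\rho,\qquad|J(\theta_t)|>\sqrt b,\qquad|\theta_t-\theta_0|>\tfrac12.\tag{5}$$
Define $\omega(\theta,\rho)^2=\sum_{j=1}^k\rho^{2j}|J_j(\theta)|^2$ and
$$v_t=J_0(\theta_t),\quad A_t=DJ_0(\theta_t),\quad\omega_t=\omega(\theta_t,\rho_t),\quad\Lambda_t^2=|v_t|^2+\omega_t^2.$$
Thus $v_t$ is the residual at the collocation points, and $\omega_t$ measures its variation within the regions.

Let $t<\zeta$. All $o(\cdot)$ bounds below are deterministic and uniform in $t$ as $r\to0$. We have
$$\rho_t^j|J_{\le j}(\theta_t)|\le\Lambda_t,\qquad\varepsilon\rho_t^k\le\Lambda_t,\qquad\rho_t^{k+1}=o(\Lambda_t).\tag{6}$$
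Set $P_{t,i}=\sum_{|\alpha|\le k}J_{i,\alpha}(\theta_t)(\rho_t\xi_{t,i})^\alpha$. Equivalence of norms on polynomials gives
$$P_t=v_t+O(\omega_t),\qquad\mathbb E[|P_t|^2\mid\mathcal H_t]\ge c\Lambda_t^2.\tag{7}$$
The vector of sampled residuals is $\mathbf R_t=P_t+o(\Lambda_t)$, and $g_t=(A_t+O(\rho_t))^{\mathsf T}\mathbf R_t$. Since $A_tA_t^{\mathsf T}\succeq K^{-1}I$,
$$g_t=A_t^{\mathsf T}v_t+O(\omega_t)+o(|v_t|),\qquad|g_t|\le C\Lambda_t\le C\sqrt b,\qquad|A_tg_t|\ge c|g_t|.\tag{8}$$
For small $b_0$, the next iterate stays in the unit ball, and $V(\theta_t)\asymp|J(\theta_t)|^2$ for all $t\le\zeta$.

Also, $v_{t+1}-v_t=-\eta A_tg_t+O(\eta^2|g_t|^2)$. Hence for small $\eta$,
$$c\eta|g_t|\le|v_{t+1}-v_t|\le\tfrac14(|v_t|+\omega_t).\tag{9}$$

Finally, $\nabla R_i(\theta,z)=\sum_{|\alpha|\le k}z^\alpha\nabla J_{i,\alpha}+O(|z|^{k+1})$. Pair this with the gradients in Lemma A.1, use (6), and apply Taylor's formula in $\theta$. Writing $U_t=U(\theta_t)$, and likewise for $V$ and $Y$, we obtain
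$$\begin{aligned}
V_{t+1}-V_t&\le-\eta|P_t|^2+C\eta\big(\eta+\sqrt b+o(1)\big)\Lambda_t^2,\\
|U_{t+1}-U_t|&\le C\eta\Lambda_t^2,\\
|Y_{t+1}-Y_t|&\le C\eta(\Lambda_t^2+\rho_t^k\Lambda_t).
\end{aligned}\tag{10}$$

### A.3 Proof for Fixed Regions (Theorem 3.3)

Let $\varepsilon_n=2^{-n}b$, $L=\lceil\log_2(b/\varepsilon)\rceil$ and $t_n=\zeta\wedge\min\{t:|J(\theta_t)|\le\varepsilon_n\}$. The phases $I_n=[t_n,t_{n+1})$, $0\le n<L$, partition $[0,\zeta)$.

**Lemma A.2.** *With high probability, all of the following hold.*

*(i) The last two events in (5) do not occur at any $t\le\zeta$.*

*(ii) For every $n<L$, $\sum_{t\in I_n}\Lambda_t^2\le C\varepsilon_n^2$ and $\sum_{t\in I_n}\rho_t^{2k}\le C$.*

*(iii) If $\zeta=\tau<\infty$, then $\sum_{t<\tau}\rho_t^{2k}\ge c$.*

*Proof.* Let $\mu_t=\eta(\mathbb E[|P_t|^2\mid\mathcal H_t]-|P_t|^2)\mathbf 1_{t<\zeta}$. For small $\eta$, $b_0$ and $r$, (7) and (10) give
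$$V_{t+1}\le V_t-c\eta\Lambda_t^2+\mu_t\qquad(t<\zeta).$$
Fix such an $\eta$ and absorb it into the constants from now on.

Since $V_t\ge0$ for $t\le\zeta$, taking expectations yields $\mathbb E\sum_{t<\zeta}\Lambda_t^2\le Cb^2$. By (7), $|\mu_t|\le C\omega_t\Lambda_t\le C\bar\rho\Lambda_t$, so $\sum_t\mathbb E\mu_t^2\to0$. Doob's inequality then shows that, with high probability,
$$V_t+c\sum_{u=s}^{t-1}\Lambda_u^2\le V_s+\varepsilon^2\quad\text{for all finite }s\le t\le\zeta.\tag{11}$$
We work on this event.

Taking $s=0$ gives $|J(\theta_t)|\le Cb$ and $\sum_{t<\zeta}\Lambda_t^2\le Cb^2$. The estimate for $U$ then gives $|\theta_t-\theta_0|^2\le Cb$. This proves (i) for small $b_0$.

For a nonempty phase, taking $s=t_n$ gives the first bound in (ii). The second follows because $\Lambda_t\ge\varepsilon_{n+1}\rho_t^k$ on $I_n$.

For (iii), we have $|Y_0|\ge b/K-Cb^2$ and $|Y_\tau|\le C\varepsilon$. By (10) and Cauchy–Schwarz,
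$$b/K-Cb^2-C\varepsilon\le Cb^2+Cb\Big(\sum_{t<\tau}\rho_t^{2k}\Big)^{1/2}.$$
This proves (iii) for small $b_0$ and $c_1$. ∎

*Proof of Theorem 3.3.* For $\rho_t=0$ or $\rho_t=r$, the second event in (5) never occurs, so (i) gives $\zeta=\tau$. If $\rho_t=0$, the iteration is deterministic and (iii) forces $\tau=\infty$. If $\rho_t=r$, then (ii) gives $\tau r^{2k}\le CL$, and (iii) gives $\tau r^{2k}\ge c$. ∎

### A.4 Scope of Assumption 3.2

**Affine residuals.** Replacing $R_i$ by $S^{-1}R_i(\theta_0+S\theta,z)$ divides $g_t$, $\sigma_t$ and $J$ by $S$. The algorithm is unchanged if $r$ in (2) and the initial value of $\sigma_t$ are divided by $S$ too. For affine residuals, a large $S$ makes $b$ small without increasing $K$. The ratios $b/r$ and $b/\varepsilon$ are unchanged, so no smallness condition is needed.

**Tanh networks.** Consider distinct interior points and a linear PDE with smooth coefficients and data, whose principal symbol is a nonzero polynomial at each point. The linear parts of the functionals $u\mapsto\partial^\alpha\mathcal F(u)(x_i)$ are independent. Indeed, a relation localizes to one point, where its leading part would be a vanishing product of two nonzero polynomials.

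Linear combinations of tanh neurons are dense in $C^n$ on compact sets for every $n$ [7]. Hence, with one hidden layer of width at least $\dim J$, some hidden weights give the Jacobian of $J$ in the output weights full row rank. By analyticity, almost all do. Choose output weights with $J=0$. After rescaling, (a) and (b) hold near this parameter, with all layers trained. Part (c) holds on the nonempty open set where $J_0\ne0$ and $|J_{\le k-1}|<c|J_k|$.

## B Calibration Analysis in Section 3.2

### B.1 Tail Bound for the Region Size

We now use rule (2). For $t<\zeta$ the cap is inactive, so $\rho_t\sigma_t=r$. Let $w_t$ be the second smallest of the numbers $\omega_s$, $s\in W_t$, and put $M_t=\max_{t-m\le s\le t}|v_s|$.

The first lemma uses $\eta>0$: a residual that is being trained away produces variation in the gradients.

**Lemma B.1.** *For small $r$ and $m\le t\le\zeta$, $M_t\le C_0(\sigma_t+w_t)$.*

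*Proof.* Choose $s<s'$ in $W_t$ with $\omega_s,\omega_{s'}\le w_t$. Put $h=DJ_0^{\mathsf T}J_0$ and $e=\sigma_t+w_t+o(M_t)$. By (3) and (8),
$$h(\theta_{s'})-h(\theta_s)=O(e),\qquad\theta_{s'}-\theta_s=-\eta(s'-s)g_s+O(e).$$
On the segment between these parameters, $Dh=A_s^{\mathsf T}A_s+O(\sqrt b)$. Moreover, $|A_s^{\mathsf T}A_sg_s|\ge c|g_s|$ by (8). For small $b_0$ it follows that $g_s=O(e)$.

Then (8) gives $v_s=O(e)$, and (3) shows that every gradient in the buffer is $O(e)$. Hence $M_t=O(e)$. Absorbing $o(M_t)$ completes the proof. ∎

**Lemma B.2.** *Let $|\theta-\theta_0|\le1$, $|J(\theta)|\ge\varepsilon$ with $\varepsilon\le1$, and $0<\rho\le c\varepsilon$. Put $\omega=\omega(\theta,\rho)$ and suppose $|J_0(\theta)|\le2C_0\omega$. For every fixed vector $g'$ and $0<\delta\le1$, the gradient $g$ sampled at $(\theta,\rho)$ satisfies*
$$\mathbb P(|g-g'|\le\delta\omega)\le C\delta^{1/k}.$$

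*Proof.* We use the following sublevel estimate [8]: if $|f^{(j)}|\ge\kappa>0$ on an interval, with $j\ge1$, then $\{|f|\le\delta\}$ has length at most $C_j(\delta/\kappa)^{1/j}$.

Choose a point $i$ that contributes at least $\omega^2/N$ to $\omega^2$, and condition on the samples at the other points. Let $n=\nabla R_i(\theta,0)/|\nabla R_i(\theta,0)|^2$, so $|n|\le\sqrt K$. Up to an additive constant, $\langle n,g\rangle/\omega$ equals
$$f(\xi)=\omega^{-1}R_i(\theta,\rho\xi)\,\langle n,\nabla R_i(\theta,\rho\xi)\rangle.$$
Since $\omega\ge c\varepsilon\rho^k$, this function is within $C\rho/\varepsilon$ in $C^k([0,1]^{d_i})$ of
$$q(\xi)=\omega^{-1}\sum_{|\alpha|\le k}J_{i,\alpha}\rho^{|\alpha|}\xi^\alpha.$$
The coefficients of $q$ are bounded, and its nonconstant coefficients have norm at least $N^{-1/2}$.

Such polynomials form a compact set. Each has a directional derivative, of some order $1\le j\le k$, that is a nonzero constant. By a finite covering argument, if $\rho/\varepsilon$ is small enough, some directional derivative of $f$ of order $1\le j\le k$ has modulus at least $c$ throughout the cube. Apply the sublevel estimate on lines in that direction and use Fubini's theorem. ∎

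**Lemma B.3.** *Let $m\ge3$, $\rho_*=(r/\varepsilon)^{1/(k+1)}$ and $a=\frac{(m-2)(k+1)}{k(k^2+k+1)}$. For small $r$, all $t\ge3m$ and all $\lambda\ge1$,*
$$\mathbb P(t\le\zeta,\ \rho_t>\lambda\rho_*\mid\mathcal H_{t-3m})\le C\lambda^{-a}.$$
*For $t<3m$ with $t\le\zeta$, we have $\rho_t\le\rho_*$.*

*Proof.* **Initial iterations.** We show by induction that $\rho_t=O(r)$ for $t<3m$, with a constant depending on $v_0\neq0$ and the initial value of $\sigma_t$. This is clear for $t<m$. If it holds before $t$, then $\omega_s=o(1)$ for $s<t$, and (9) gives $M_t\ge c|v_0|$. Lemma B.1 gives $\sigma_t\ge c|v_0|$, which completes the induction. Since $r=o(\rho_*)$, the last assertion follows.

**Regular buffers.** Fix $\delta\in(0,1]$. Call an iteration $1\le s<\zeta$ a *coincidence* if
$$|v_s|\le2C_0\omega_s\quad\text{and}\quad|g_s-g_{s-1}|\le\delta\omega_s.$$
By Lemma B.2, its probability given $\mathcal H_s$ is at most $C\delta^{1/k}$.

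Call $u$ *regular* if $W_u$ contains fewer than $m-2$ coincidences. Successive conditioning and a union bound show that all $u\in[t-2m,t]$ are regular, except with probability $C\delta^{(m-2)/k}$ given $\mathcal H_{t-3m}$.

Every regular $u$ with $m\le u\le\zeta$ satisfies
$$w_u+M_u\le C\sigma_u/\delta.\tag{12}$$
To see this, suppose $w_u>\sqrt{2m}\,\sigma_u/\delta$. Then $M_u\le2C_0w_u$ by Lemma B.1. Apart from its first element, $W_u$ contains at least $m-2$ iterations with $\omega_s\ge w_u$. By (3), all of them are coincidences, contrary to regularity. This bounds $w_u$, and Lemma B.1 bounds $M_u$.

**A deterministic bound.** Suppose that $t\le\zeta$ and all $u\in[t-2m,t]$ are regular. By (12), some $s\in W_t$ has
$$\Lambda_s\le C\sigma_t/\delta.\tag{13}$$
By (9), every gradient in $W_s$ is $O(M_s)$. Therefore
$$\sigma_s\le CM_s,\qquad|\theta_u-\theta_s|\le CM_s\quad(u\in W_s).\tag{14}$$
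We claim that
$$M_s\le C\delta^{-k}\Lambda_s.\tag{15}$$

Let $u$ maximize $2^u|v_u|$ over $[s-m,s]$. Then $|v_u|\ge2^{-m}M_s$, which proves (15) if $u=s$. Otherwise $|v_{u+1}|\le|v_u|/2$, and (9) forces $|v_u|\le\omega_u$. Since $u$ is regular, (12) and (14) give
$$\sigma_s\le C|v_u|\le C\sigma_u/\delta,\qquad\text{that is,}\qquad\rho_u\le C\rho_s/\delta.$$
The function $\omega(\theta,\rho)$ is $C\rho$-Lipschitz in $\theta$ and increasing in $\rho$. It also satisfies $\omega(\theta,\lambda\rho)\le\lambda^k\omega(\theta,\rho)$ for $\lambda\ge1$. Hence, by (14),
$$2^{-m}M_s\le\omega_u\le C\delta^{-k}\omega_s+C\bar\rho M_s.$$
Absorbing the last term proves (15).

Combining (6) and (13)–(15),
$$r^k=\rho_s^k\sigma_s^k\le\frac{\Lambda_s}{\varepsilon}\big(C\delta^{-k}\Lambda_s\big)^k\le\frac C\varepsilon\,\delta^{-(k^2+k+1)}\sigma_t^{k+1}.$$
Thus $\rho_t\le r/\sigma_t\le C\delta^{-(k^2+k+1)/(k+1)}\rho_*$. For large $\lambda$, choose $\delta$ so that the right side equals $\lambda\rho_*$. The exceptional probability is then at most $C\lambda^{-a}$. Bounded $\lambda$ is covered by enlarging $C$. ∎

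### B.2 Proof for Calibrated Regions (Theorem 3.4 and Corollary 3.5)

The condition on $m$ gives
$$a\ge\frac{2(k^2+1)(k+1)}{k^2+k+1}=2k+\frac2{k^2+k+1}>2k.$$

**Upper bound.** Work on the event of Lemma A.2. Let $I_n'$ be $I_n$ without its first $m$ iterations. By (3), (8) and Lemma A.2(ii), $\sum_{I_n'}\sigma_t^2\le C\varepsilon_n^2$. Hölder's inequality gives
$$|I_n'|\,r^{\frac{2k}{k+1}}=\sum_{I_n'}(\rho_t\sigma_t)^{\frac{2k}{k+1}}\le\Big(\sum_{I_n'}\rho_t^{2k}\Big)^{\frac1{k+1}}\Big(\sum_{I_n'}\sigma_t^2\Big)^{\frac k{k+1}}\le C\varepsilon_n^{\frac{2k}{k+1}}.\tag{16}$$
Sum this geometric series over $n$. The at most $mL$ omitted iterations are negligible for small $r$, so $\zeta\le T^+:=C(b/r)^{2k/(k+1)}$.

By Lemma B.3,
$$\mathbb P(\rho_t>\bar\rho\text{ for some }t\le T^+\wedge\zeta)\le CT^+(\rho_*/\bar\rho)^a=O\big(r^{\frac{a-2k}{k+1}}\log^a(1/r)\big)\to0.$$
With Lemma A.2(i), this shows that $\tau=\zeta\le T^+$ with high probability. In particular, $\rho_t\le\bar\rho$ for $t<\tau$.

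If the cap is $\bar\rho$, the second event in (5) is impossible, so Lemma B.3 is not needed. By Lemma A.2(ii), each phase contains at most $C\bar\rho^{-2k}=o(T^+)$ capped iterations. Inequality (16) applies to the others. This gives the upper bound for all $m\ge2$.

**Lower bound.** Since $\tau$ can only increase as $\varepsilon$ decreases, we may take $\varepsilon=c_1b$. Put $X_t=(\rho_t/\rho_*)^{2k}\mathbf 1_{t<\zeta}$ and $T=\lfloor\gamma\rho_*^{-2k}\rfloor$, with $\gamma>0$ to be chosen. We claim that $\sum_{t<T}X_t\le CT$ with high probability, where $C$ does not depend on $\gamma$.

The first $3m$ terms are at most $1$. For the others, let $X_t'=\min\{X_t,T^{1/4}\}$. Since $a>2k$, Lemma B.3 gives
$$\mathbb E[X_t'\mid\mathcal H_{t-3m}]\le C,\qquad\mathbb E\sum_{t<T}(X_t-X_t')=o(T).$$
The variables $X_t'-\mathbb E[X_t'\mid\mathcal H_{t-3m}]$ are uncorrelated at distances of at least $3m$, so their sum has variance $O(T^{3/2})$. The inequalities of Markov and Chebyshev prove the claim.

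If $\tau=\zeta\le T$, then Lemma A.2(iii) gives
$$c\le\sum_{t<\tau}\rho_t^{2k}\le CT\rho_*^{2k}\le C\gamma.$$
This is false for small $\gamma$. Hence $\tau>T$ with high probability. ∎

**Selected region size.** Put $\hat\rho=(r/b)^{1/(k+1)}$. With high probability,
$$\tau\ge c\hat\rho^{-2k},\qquad\sum_{t<\tau}\rho_t^{2k}\le CL,\qquad\sum_{m\le t<\tau}\rho_t^{-2}=r^{-2}\sum_{m\le t<\tau}\sigma_t^2\le C\hat\rho^{-2k-2}.$$
So at most $CL\lambda^{-2k}\hat\rho^{-2k}$ iterations have $\rho_t>\lambda\hat\rho$, and at most $m+C\lambda^{-2}\hat\rho^{-2k}$ have $\rho_t<\hat\rho/\lambda$. Dividing by $\tau$ proves Corollary 3.5. ∎

### B.3 Proof for Instability at Frozen Parameters (Example 3.6)

Here constants may depend on $\theta_0$. We have $J_0=0$, $\omega=|J_k|\rho^k$ and $|R_i(\theta_0,z)|\le C|z|^k$. Lemma B.2 concerns a single sample, so it applies with $\eta=0$ for $\rho$ up to some $\rho_\circ\in(0,1)$.

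Put $y_t=r^{-1/(k+1)}\rho_t$ and $\hat g_t=r^{-k/(k+1)}g_t$. Until the size exceeds $\rho_\circ$, we have $|\hat g_t|\le Cy_t^k$, and $1/y_t$ is the standard deviation of $\hat g$ over $W_t$.

Suppose $y_t=y\ge y_\circ$, where $y_\circ$ is a large constant. Since $k\ge2$, Lemma B.2 shows that both $|\hat g_t|$ and $|\hat g_t-\hat g_{t-1}|$ are at least $y$, except with probability $Cy^{-1/k}$. In that case $y_{t+j}\le C/y$ for $1\le j<m$, because these buffers contain $t-1$ and $t$. It follows that $|\hat g_{t+1}-\hat g_t|\ge y/2$, so $y_{t+m}\le C/y$ as well.

All rescaled gradients in $W_{t+m+1}$ are therefore $O(y^{-k})$. Unless the size has exceeded $\rho_\circ$,
$$y_{t+m+1}\ge cy^k\ge y^{3/2}.$$
Repeating this step takes the size above $\rho_\circ$ in $O(\log\log(1/r))$ iterations. For large $y_\circ$, the failure probabilities sum to at most $1/2$.

It remains to reach the level $y_\circ$. For any fixed $\kappa>0$, all coordinates of the samples in the next $m$ iterations are below $\kappa$ with a fixed positive probability. If the level is not reached during these iterations, their rescaled gradients are at most $C(\kappa y_\circ)^k$. For small $\kappa$, it is then reached at the next iteration.

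Thus, from any state, an attempt of length $O(\log\log(1/r))$ succeeds with probability bounded below. This gives the stated expectation. ∎

### B.4 Proof for the Transition to Global Sampling (Theorem 3.7)

A nonnegative $\beta$-smooth function satisfies $|\nabla\ell_t|^2\le2\beta\ell_t$. Together with convexity and $\eta\le1/(2\beta)$, this gives
$$|\theta_{t+1}-\theta^*|^2\le|\theta_t-\theta^*|^2-\eta\,\ell_t(\theta_t)+2\eta\ell^*.$$
Hence, on every sample path,
$$\sum_{t<T}\ell_t(\theta_t)\le B:=\Delta^2/\eta+2T\ell^*.$$
By (3), $\sum_{m\le t<T}\sigma_t^2\le2\beta B$. Since $\rho_t<1$ requires $\sigma_t>r$, part (1) follows.

Under the conditions of part (2), at least $T/2$ iterations have $\rho_t=1$. This event is $\mathcal H_t$-measurable, and on it each sampled point is uniform on $\Omega$. By convexity and nonnegativity,
$$\mathbb E\int_\Omega\mathcal L(\bar\theta,x)\,dx\le\frac2T\,\mathbb E\sum_{t<T}\mathbf 1_{\rho_t=1}\,\ell_t(\theta_t)\le\frac{2B}T.$$

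For part (3), take one collocation point at $0$ on the circle and
$$\mathcal L(\theta,x)=\tfrac12\Big(\sum_{j=0}^k\theta^{(j)}\sin^j(2\pi x)\Big)^2.$$
The map $\theta\mapsto J$ is linear, triangular and invertible, and $Z=(2\pi)^k\theta^{(k)}$. Assumption 3.2 holds whenever $\theta_0^{(0)}\theta_0^{(k)}\ne0$. By Theorem 3.4 with $m=2k^3+2k+2$, with high probability at least $cr^{-2k/(k+1)}$ iterations have $\rho_t<1$. Since $k$ is arbitrary, no exponent below $2$ is possible. ∎

## C Related Work

**Slow time scales.** Lemma A.1 follows the idea of correcting a test function so that fast motion does not affect it, which underlies [5, 6, 9]. Here the correction must respect a nested family of manifolds. For linear models, the scales $r^{-2k}$ are analogous to the known eigenvalue scales of kernel matrices in the flat limit [10]. The calibrated exponents and the stability mechanism of Lemma B.3 appear to be new.

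**Optimization tools.** A Gram condition like Assumption 3.2(b) is used for explicit derivative losses in [11], and the rescaling in Appendix A.4 is that of lazy training [12]. Hölder's inequality is used to separate an adaptive quantity from the gradients in the analysis of AdaGrad [13]. The first inequality of Appendix B.4 is standard for smooth nonnegative losses [14]. The effect of RoPINN on trainability has also been examined empirically [15].

## D Limitations

We analyze the calibration rule as printed in [3], with gradient descent. The experiments in [3] use Adam and L-BFGS, which our theorems do not cover, and we report no experiments of our own. For nonlinear models, the results are local and asymptotic in $r$, and their constants depend on the number of points and the conditioning of $G_k$. Our buffer condition is sufficient, and we do not determine the shortest buffer for which the lower bound holds. Finally, small derivatives of the residual at finitely many points do not alone imply a small solution error. Our only guarantee on the whole domain is Theorem 3.7, which requires convexity.
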